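# Sharp Limits on the Contractivity of EM for a Two-component Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric mixture of two Gaussians in $d$ dimensions with signal-to-noise ratio $s$, the EM operator is known to pull toward the truth on the intersection of a half-space $\langle\theta,\theta^*\rangle\ge a\|\theta^*\|^2$ and a ball $\|\theta\|\le r\|\theta^*\|$ [Klusowski and Brinda 2016]. We find how large this region can be if the operator is to be a contraction mapping on it, that is, if the log likelihood is to be strongly concave there. For the population operator the ball is unnecessary. The critical $a$ is $\sqrt{2/(\pi e)}$ as $s\to\infty$, and the least $a$ that works for every $s$ is $\sqrt{3/8}$. For the sample operator we find the critical sample size, with its leading constant, as $r,s\to\infty$. It has order $dr^2$ below $r=as/(2\sqrt{\log s})$, jumps by a factor of $\log s$ there, and levels off at order $ds^2\log s$. For a region just large enough to catch a random Gaussian initializer, the jump occurs at $s=\sqrt{8d\log d}$.

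## 1. Introduction

Most quantitative guarantees for the EM algorithm of Dempster et al. [8] come from showing that its update is contractive on some region. For the centers of a two-component Gaussian mixture, Balakrishnan et al. [2] used a ball around the truth. Klusowski and Brinda [10] enlarged it to the region described above, with $a=1/2$ and $r\lesssim s/\sqrt{\log s}$. Their sample size has order $dr^2s^2$ at unit noise level, and their random initializer reaches the region when $s\gtrsim\sqrt{d\log d}$.

Population EM is now known to converge from the whole open half-space $\langle\theta,\theta^*\rangle>0$ [6, 17], and each step there reduces the distance to $\theta^*$ [6]. For bounded $s$, Wu and Zhou [16] analyze the sample iterates from a random start. They also show that the difference between the sample and population operators is $O(\sqrt{d\log n/n})$-Lipschitz on a large ball. Mei et al. [12] prove uniform convergence of the Hessian on a ball, with constants that depend on $\theta^*$. Kwon and Caramanis [11] obtain near-optimal error rates from a local start. The log likelihood is not concave on the open half-space, which complicates posterior sampling [13]. None of these works determines where concavity ends or how many observations it requires.

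We answer both questions for the regions of [10]. Each of the three conditions in that paper turns out to lie near a phase boundary. The choice $a=1/2$ exceeds the critical value by about three percent, while $r\asymp s/\sqrt{\log s}$ and $s\asymp\sqrt{d\log d}$ are the scales at which the critical sample size jumps. Our lower bounds concern contraction between arbitrary pairs of points, concavity, and stability of the region. They do not say that EM fails to converge beyond these limits.

Section 2 recalls the operator and its Jacobian. Section 3 gives the population and sample thresholds, followed by their consequence for the iterates. Section 4 applies them to random initialization. The longer proofs are in the Appendix (Section 5).

## 2. EM iterates

We rescale so that the known noise variance is one, and observe $n$ independent copies of
$$Y\sim\tfrac12N(\theta^*,I_d)+\tfrac12N(-\theta^*,I_d),\qquad d\ge2,\quad s:=\|\theta^*\|>0 .$$
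Up to a constant, the average log likelihood is $\ell_n(\theta)=-\frac12\|\theta\|^2+\frac1n\sum_i\log\cosh\langle\theta,Y_i\rangle$. The EM update is $\hat\theta_{t+1}=M_n(\hat\theta_t)$, where
$$M_n(\theta):=\frac1n\sum_iY_i\tanh\langle\theta,Y_i\rangle=\theta+\nabla\ell_n(\theta).$$
The population operator $M:=\mathbb EM_n$ fixes $\theta^*$.

Changing the sign of an observation changes neither $\ell_n$ nor $M_n$. We therefore replace $Y_i$ by $X_i=\theta^*+\xi_i$ with $\xi_i\sim N(0,I_d)$. Write $h_i:=\langle\theta,X_i\rangle$, and let $X,\xi,h$ denote generic copies. With $g:=\operatorname{sech}^2$, the Jacobians of $M_n$ and $M$ are
$$J_n(\theta)=\frac1n\sum_ig(h_i)X_iX_i^{\top}\qquad\text{and}\qquad J(\theta)=\mathbb E\,g(h)XX^{\top}.$$

For $a\in(0,1)$ and $r\in[1,\infty]$, the regions of [10] are
$$\mathcal H_a:=\{\theta:\langle\theta,\theta^*\rangle\ge as^2\}\qquad\text{and}\qquad\mathcal D_{a,r}:=\mathcal H_a\cap\{\|\theta\|\le rs\}.$$
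They are convex, so the Lipschitz constants of $M$ and $M_n$ on $\mathcal D_{a,r}$ are
$$L(a,r):=\sup_{\mathcal D_{a,r}}\|J(\theta)\|\qquad\text{and}\qquad L_n(a,r):=\sup_{\mathcal D_{a,r}}\|J_n(\theta)\|.$$
Because $\nabla^2\ell_n=J_n-I$, we have $L_n<1$ exactly when $\ell_n$ is strongly concave on the region. If $L_n>1$, the Jacobian has an eigenvalue above one at an interior point. Then $\ell_n$ is not concave on the region, and $M_n$ is not a contraction there in any norm.

Shrinking $\theta$ toward the origin increases every weight $g(h_i)$. Both suprema may therefore be taken over the flat face
$$\mathcal F:=\{\theta=a\theta^*+v:\ v\perp\theta^*,\ \|\theta\|\le rs\},$$
whose dimension is $m:=d-1$.

Throughout, $\phi$ and $\Phi$ are the standard normal density and cdf. "With high probability" means with probability tending to one. The constant $C$ may change from line to line, but does not depend on $n,d,r,s$. We use the facts
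$$\int g=2,\qquad\int x^2g(x)\,dx=\pi^2/6,\qquad g(x)\le4e^{-2|x|},\qquad(\log g)''\ge-2.$$
Since $z\phi(z)$ is largest at $z=1$,
$$\text{any normal density is at most }\phi(1)/A\text{ at distance }A\text{ from its mean.}\tag{2.1}$$
Finally, for a $K\times p$ standard Gaussian matrix, each of the events
$$\sigma_{\max}>\sqrt p+\sqrt K+z\qquad\text{and}\qquad\sigma_{\min}<\sqrt p-\sqrt K-z\tag{2.2}$$
has probability at most $e^{-z^2/2}$ [7].

## 3. Contractivity thresholds

The infimum of $\langle\theta,\theta^*\rangle/\|\theta\|$ over $\mathcal D_{a,r}$ is $u:=as/r$. Define
$$\bar u:=\max\{u,1\},\qquad\mu:=\frac{\bar u\,\phi(\bar u)}a,$$
and the two constants
$$a_0:=2\phi(1)=\sqrt{2/(\pi e)}\approx0.484,\qquad a_1:=\sqrt{3/8}\approx0.612.$$
We begin with the population operator.

**Theorem 1.**

1. *If $a\ge a_1$, then $L(a,\infty)<1$ for every $s>0$. If $a<a_1$, then $L(a,1)>1$ for all sufficiently small $s$.*
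2. *For all $a$ and $s$,*
$$L(a,\infty)\le\frac{a_0}a\Big(1+\frac1{s^2}\Big)+\frac2{3(as)^3}.$$
3. *If $a$ is fixed and $s\to\infty$ with $u$ bounded, then $L(a,r)=2\mu+o(1)$. In particular, $L(a,r)\to a_0/a$ when $r\ge as$.*

The proof is in Section 5.3. By the second part, $M$ is a contraction on all of $\mathcal H_{1/2}$ once $s\ge8$. By the third, this is false for $\mathcal H_{0.48}$ at every large $s$.

For the sample operator, the ball matters. An observation near the hyperplane $\theta^\perp$ adds about $s^2/n$ to the top eigenvalue of $J_n(\theta)$. The question is thus whether some $\theta$ in the region brings $n/s^2$ observations close to its hyperplane. Set
$$k:=\frac n{s^2},\qquad F(\theta):=\sum_ig(h_i),\qquad T_n:=\sup_{\mathcal F}F,\qquad t_n:=\frac{\mathbb ET_n}k.$$

**Lemma 1.** *For fixed $a,r,s,d$, the sequence $t_n$ is non-increasing. Moreover, suppose $s\to\infty$ and $k\to\infty$.*

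1. *If $\limsup t_n<1$ and $n/d\to\infty$, then for some $\delta>0$, $L_n\le1-\delta$ with high probability.*
2. *If $\liminf t_n>1$, then for some $\delta>0$, $L_n\ge1+\delta$ with high probability.*

Two functions describe the sample size at which $t_n$ crosses one. For $\beta\in[0,1)$, let $x_\beta\ge1$ solve
$$x-1-\log x=\beta x .$$
The solution is unique, since $(x-1-\log x)/x$ increases from $0$ to $1$ on $[1,\infty)$. Next, let
$$\Psi(\lambda):=\int_{\mathbb R}\big(e^{\lambda g(x)}-1\big)dx,\qquad I(\mu):=\sup_{\lambda\ge0}\{\lambda-\mu\Psi(\lambda)\}.$$
The function $\Psi$ is smooth and strictly convex with $\Psi'(0)=2$, so $I(\mu)>0$ exactly when $\mu<1/2$. For each $\delta\in(0,1)$ there is a $c_\delta>0$ with $c_\delta(e^{(1-\delta)\lambda}-1)\le\Psi(\lambda)\le2(e^\lambda-1)$. Hence $I$ is finite and continuous on $(0,\infty)$, and
$$I(\mu)\sim\log(1/\mu)\sim u^2/2\qquad\text{as }u\to\infty.\tag{3.1}$$

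Now fix $a$, and consider a sequence of problems with $s\to\infty$ and $r\to\infty$. The value $r=\infty$ is allowed, and $d\ge2$ may vary. Assume that the limits
$$\beta:=\lim\frac{4\log s}{u^2}\in[0,\infty]\qquad\text{and}\qquad\mu_0:=\lim\mu$$
exist, with $\beta\neq1$ and $\mu_0<1/2$. For $a=1/2$ the last inequality always holds. Define
$$n_*:=\begin{cases}x_\beta\,d\,r^2/a^2,&\beta<1,\\[4pt] 2(d-1)\,s^2\log s\,/\,I(\mu),&\beta>1.\end{cases}$$
Assume also that $k_*:=n_*/s^2\to\infty$. For $\beta<1$ this means $dr^2/s^2\to\infty$. For $\beta>1$ it is automatic if $d\to\infty$ or $\beta=\infty$. We call the conditions of this paragraph the *standing assumptions*.

**Lemma 2.** *Under the standing assumptions, if $n\sim(1+\epsilon)n_*$ with $\epsilon>0$, then $\limsup t_n<1$.*

**Lemma 3.** *Under the standing assumptions, if $n\sim(1-\epsilon)n_*$ with $\epsilon\in(0,1)$, then $\liminf t_n>1$.*

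The three lemmas are proved in Sections 5.4 to 5.6. Together they give our main result.

**Theorem 2.** *Make the standing assumptions and fix $\epsilon\in(0,1)$.*

1. *If $n\ge(1+\epsilon)n_*$, then for some $\delta>0$, $L_n(a,r)\le1-\delta$ with high probability.*
2. *If $n\le(1-\epsilon)n_*$ and $n/s^2\to\infty$, then for some $\delta>0$, $L_n(a,r)\ge1+\delta$ with high probability.*

*Proof.* Since $t_n$ is monotone, Lemmas 2 and 3 extend to all larger and all smaller $n$, respectively. Lemma 1 then applies, provided $n_*/d\to\infty$. For $\beta<1$ this holds because $r\to\infty$. For $\beta>1$ it holds because $I(\mu)\le C\log s$, by (3.1). ∎

**Remark.** The value $\beta=1$ corresponds to the radius $r_c:=as/(2\sqrt{\log s})$. Using (3.1), the threshold takes the following forms.

| Radius | Critical sample size |
|---|---|
| $r\ll r_c$ | $dr^2/a^2$ |
| $r\sim\sqrt\beta\,r_c$ with $0<\beta<1$ | $x_\beta\,dr^2/a^2$ |
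| $(1+\epsilon)r_c\le r\ll s$ | $4(d-1)r^2\log s/a^2$ |
| $as\le r\le\infty$ with $a>a_0$ | $2(d-1)s^2\log s/I(\phi(1)/a)$ |

For $\mathcal H_{1/2}$, the last entry is roughly $2500\,(d-1)s^2\log s$. On a half-space, then, better separated components require more data. We do not treat the boundary cases $\beta=1$ and $\mu_0=1/2$.

To iterate a contraction, the region must also be stable, meaning that it is mapped into itself. This has its own sharp limit. Let $u_a:=\Phi^{-1}((1+a)/2)$.

**Theorem 3.** *Make the standing assumptions, and let $n\ge(1+\epsilon)n_*$.*

1. *If $\liminf u>u_a$, then for some $\delta>0$ the following hold with high probability. The operator $M_n$ is stable in $\mathcal D_{a,r}$. The likelihood has exactly two maximizers $\pm\hat\theta$, with $\hat\theta\in\mathcal D_{a,r}$. For every $\hat\theta_0\in\mathcal D_{a,r}$ and every $t$,*
$$\|\hat\theta_t-\hat\theta\|\le(1-\delta)^t\|\hat\theta_0-\hat\theta\|.$$
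*In addition, $\|\hat\theta-\theta^*\|=O_P(\sqrt{d/n})$.*
2. *If $\limsup u<u_a$, then $M$ is eventually not stable in $\mathcal D_{a,r}$, and with high probability neither is $M_n$.*

The proof is in Section 5.7. For $a=1/2$, the range $r\lesssim s/\sqrt{\log s}$ of [10] thus extends to $r\approx0.741s$, and the region is not stable beyond that.

## 4. Initialization strategy

The initializer of [10] is $\hat\theta_0\sim N(0,s^2I_d)$, with $s^2$ estimated in practice. We take $s$ to be known and let $d\to\infty$. As in that paper, $\langle\hat\theta_0,\theta^*\rangle/s^2$ is standard normal and $\|\hat\theta_0\|^2/s^2$ is $\chi^2_d$. Therefore
$$2\Phi(-\tfrac12)-\mathbb P(\chi_d^2>r^2)\le\mathbb P\big(\hat\theta_0\in\mathcal D_{1/2,r}\cup-\mathcal D_{1/2,r}\big)\le\mathbb P(\chi^2_d\le r^2).$$
The probability vanishes if $r\le(1-\epsilon)\sqrt d$, and it eventually exceeds $0.6$ if $r^2=d+d^{2/3}$. The smallest useful radius is thus $r\sim\sqrt d$. A larger radius can only increase $L_n$.

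**Corollary 1.** *Let $a=1/2$, $d\to\infty$ and $r\sim\sqrt d$. The sharp threshold of Theorem 2 satisfies*
$$n_*\sim\begin{cases}c^2d^2\log d\,/\,I(\mu_0),&s\sim c\sqrt d,\quad c>0,\\ 8\,d^2\log d,&\sqrt d\ll s\le\sqrt{c\,d\log d},\quad c<8,\\ 4\,x_{8/c}\,d^2,&s\sim\sqrt{c\,d\log d},\quad c>8,\\ 4\,d^2,&\sqrt{d\log d}\ll s\ll d.\end{cases}$$
*For $n\ge(1+\epsilon)n_*$, the region is stable with high probability if $\liminf s/\sqrt d>2\Phi^{-1}(3/4)\approx1.349$. It is unstable with high probability if $\limsup s/\sqrt d$ is below that number.*

*Proof.* Here $u\sim s/(2\sqrt d)$, so $\beta=\lim16d\log s/s^2$. In the first three cases $\log s\sim\frac12\log d$, and in the fourth $\beta=0$. Substitute into the definition of $n_*$, using (3.1) in the second case and passing to subsequences where needed. In every case $n_*/s^2\to\infty$. The claims about stability follow from Theorem 3. ∎

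**Remark.** The requirement $s\gtrsim\sqrt{d\log d}$ in [10] can therefore be lowered to about $1.349\sqrt d$. Below that level, no region $\mathcal D_{1/2,r}$ that is stable under $M$ catches the initializer with non-vanishing probability. If the operator is to remain a contraction, passing below $\sqrt{8d\log d}$ costs a factor of order $\log d$ in sample size.

## 5. Appendix

### 5.1. Stein's lemma for the gamma distribution

The constant $a_1$ comes from two inequalities. In each, we bound the integrand by a function whose mean is one by Stein's identity.

**Lemma 4.** *Let $\Lambda$ be gamma distributed with shape $3$ and scale $2/3$. Let $c=\sqrt{8/3}$, $b>0$ and $0\le\tau\le cb$. Put*
$$p=\frac1{1+\Lambda b^2},\qquad\mathcal E=e^{-(1-p)\tau^2/2},\qquad q=cb\tau-(1-p/3)\tau^2\ \ge0 .$$
*Then $\mathbb E\,p^{3/2}\mathcal E(1+3q)\le1$ and $\mathbb E\,p^{1/2}\mathcal E(1+q)\le1$.*

*Proof.* Integration by parts gives $\mathbb E(\Lambda-2)f(\Lambda)=\frac23\mathbb E\Lambda f'(\Lambda)$. Take $f=b^2\psi(p)$ with $\psi$ a polynomial. Since $\Lambda b^2=(1-p)/p$ and $dp/d\Lambda=-b^2p^2$,
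$$\mathbb E\,\frac{1-p}p\psi(p)=b^2\,\mathbb E\big[2\psi(p)-\tfrac23p(1-p)\psi'(p)\big].$$
The choices $\psi=p+p^2/2$ and $\psi=p$ yield
$$\mathbb E\Big[\frac{p+p^2}2+b^2p\big(\tfrac43+p+\tfrac23p^2\big)\Big]=1,\qquad\mathbb E\Big[\frac{1+p}2+\frac{b^2}3p(2+p)\Big]=1.\tag{5.1}$$
We show that these two integrands dominate the two in the lemma.

For the first, maximizing over $\tau$ gives $q\le2b^2/(3-p)$. Also $\mathcal E\le1$ and $p^{3/2}\le(p+p^2)/2$. Hence
$$p^{3/2}\mathcal E(1+3q)\le\frac{p+p^2}2+b^2p\,\frac{3(1+p)}{3-p}.$$
This suffices, because
$$(3-p)\big(\tfrac43+p+\tfrac23p^2\big)-3(1+p)=(1-p)\big(1-\tfrac13p+\tfrac23p^2\big)\ge0.$$

For the second, write $t=\sqrt p$, $y=\tau^2$, $A=(1-p)/2$ and $N=1+Ay$. Then $\mathcal E\le1/N$. By the AM-GM inequality,
$$\frac{2t\,cb\tau}N\le\frac23b^2p(2+p)+\frac{4y}{(2+p)N^2}.$$
It remains to show that
$$\frac{2t\,(1-(1-p/3)y)}N+\frac{4y}{(2+p)N^2}\le1+p.$$
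After multiplying by $N^2$, this reads
$$\frac{4y}{2+t^2}\le(1+Ay)\big[(1-t)^2+By\big],\qquad B:=(1+p)A+2t(1-p/3).\tag{5.2}$$
Since $B\ge A$, we have $(1-t)^2+ABy^2\ge2A(1-t)y$. The right side of (5.2) is therefore at least
$$y\big[2A(1-t)+A(1-t)^2+B\big]=y\big(2-t^2+\tfrac43t^3-t^4\big)\ge y\big(2-t^2+\tfrac13t^3\big).$$
The left side equals $y\,(2-t^2+t^4/(2+t^2))$, and $t/(2+t^2)\le1/3$ on $[0,1]$. This proves (5.2). ∎

### 5.2. Expectations near a hyperplane

In this subsection $s\to\infty$ and $u^2\le4\log s$. Put $\eta:=(\log s)^{-2}$ and $R:=\sqrt{(as^2/\bar u)^2-a^2s^2}$, so that $R=s^{2-o(1)}$. Define the shell
$$\mathcal A:=\{a\theta^*+v:\ v\perp\theta^*,\ (1-\eta)R\le\|v\|\le R\}\subset\mathcal F.$$
It fills at least a fraction $\eta$ of the $m$-dimensional ball of radius $R$. For independent uniform points $\theta,\theta'$ of $\mathcal A$, it follows that
$$\mathbb P(\|\theta-\theta'\|\le\rho)\le\eta^{-1}(\rho/R)^m.\tag{5.3}$$

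**Lemma 5.** *Fix a function $f$ with $0\le f\le Cg$. Uniformly over $\theta$ with $\langle\theta,\theta^*\rangle=as^2$ and $\|\theta\|\le rs+1$,*
$$\mathbb Ef(h)\le\Big(\int f+o(1)\Big)\frac\mu{s^2}.$$
*This holds with equality, uniformly, for $\theta\in\mathcal A$.*

*Proof.* The variable $h$ is $N(as^2,\|\theta\|^2)$. At a point $|x|\le s$, its density is $z\phi(z)/(as^2-x)$, where
$$z=(as^2-x)/\|\theta\|\ge u\,(1-O(1/s)).$$
On $\mathcal A$ we have $z=\bar u(1+O(\eta))$. The function $z\phi(z)$ increases up to $z=1$ and then decreases, and $\bar u^2\eta\to0$. So the density is at most $(1+o(1))\mu/s^2$, with equality on $\mathcal A$. The range $|x|>s$ contributes $O(e^{-2s})$. This is $o(\mu/s^2)$, because $\mu\ge s^{-2}/C$. ∎

**Lemma 6.** *Let $\theta,\theta'\in\mathcal A$ be at distance $\rho>0$, let $h'=\langle\theta',X\rangle$, and let $0<H\le s$. For large $s$, on the event $|h|\le H$,*
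$$\mathbb P(|h'|\le H\mid h)\le16H/\rho.$$

*Proof.* We may assume $\rho\ge16H$. Since $\theta'-\theta\perp\theta^*$, we have $h'-h=\langle\theta'-\theta,\xi\rangle$. Given $h$, the variable $(h'-h)/\rho$ is therefore $N(-cz,1-c^2)$. Here $c$ is the cosine of the angle between $\theta'-\theta$ and $\theta$, and $z=(as^2-h)/\|\theta\|\ge1/2$.

The event $|h'|\le H$ confines this variable to an interval of length $2H/\rho$ inside $[-1/8,1/8]$. Its density is at most $2$ there. Indeed, if $c^2\le1/2$, the variance is at least $1/2$. Otherwise $|cz|\ge1/3$, and (2.1) applies. ∎

### 5.3. Contractivity of the population operator

*Proof of Theorem 1.* For $\theta\in\mathcal H_a$, let $b=\|\theta\|\ge as$, $\tau=\langle\theta,\theta^*\rangle/b$ and $w=\sqrt{s^2-\tau^2}$. Choose coordinates with $\theta=be_1$ and $\theta^*=\tau e_1+we_2$. Let $\nu_j=\mathbb E\,U^jg(bU)$, where $U\sim N(\tau,1)$. Then
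$$J(\theta)=\begin{pmatrix}\nu_2&w\nu_1\\ w\nu_1&(1+w^2)\nu_0\end{pmatrix}\oplus\nu_0I_{d-2}.\tag{5.4}$$
The first block is positive semidefinite, so its norm is at most its trace. Bounding the density of $U$ by $\phi(0)$ as well, we get
$$(1+w^2)\nu_0\le\|J(\theta)\|\le(1+s^2)\nu_0+\nu_2,\qquad\nu_0\le\frac1b,\qquad\nu_2\le\frac{\pi^2\phi(0)}{6b^3}\le\frac2{3b^3}.\tag{5.5}$$

*Part 1.* Comparing power series shows that $\cosh^2x>(1+x^2/3)^3$ for $x\ne0$. With $\Lambda$ as in Lemma 4, this says
$$g(x)<\tilde g(x):=(1+x^2/3)^{-3}=\mathbb Ee^{-\Lambda x^2/2}\qquad(x\neq0).$$
Define $\tilde J$ and $\tilde\nu_j$ using $\tilde g$ in place of $g$. Then $J\prec\tilde J$, and $\tilde J$ has the form (5.4). Completing the square gives
$$\tilde\nu_0=\mathbb E\,p^{1/2}\mathcal E,\qquad\tilde\nu_1=\tau\,\mathbb E\,p^{3/2}\mathcal E,\qquad\tilde\nu_2=\mathbb E\,p^{3/2}\mathcal E(1+p\tau^2).$$

Suppose $a\ge a_1$, and let $c=1/a_1$. Then $s^2\le cb\tau$, so $0\le w^2\le\tau(cb-\tau)$. Consequently $2wy_1y_2\le3(cb-\tau)y_1^2+\tau y_2^2/3$ for all $y_1,y_2$. Since $\tilde\nu_1\ge0$, the first block of $\tilde J$ is dominated by the diagonal matrix with entries
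$$\tilde\nu_2+3(cb-\tau)\tilde\nu_1=\mathbb E\,p^{3/2}\mathcal E(1+3q)$$
and
$$(1+\tau(cb-\tau))\tilde\nu_0+\tau\tilde\nu_1/3=\mathbb E\,p^{1/2}\mathcal E(1+q).$$
Both are at most one by Lemma 4, and so is $\tilde\nu_0$. Thus $\|J(\theta)\|<1$ on $\mathcal H_a$. By (5.5), $\|J(\theta)\|\to0$ as $b\to\infty$, so continuity gives $L(a,\infty)<1$.

Now suppose $a<a_1$. For $\|\theta\|\le s\to0$, the expansion $g(x)=1-x^2+O(x^4)$ gives
$$J(\theta)=I+\theta^*\theta^{*\top}-\|\theta\|^2I-2\theta\theta^\top+O(s^4).$$
Take $\tau=\sqrt3s/2$, $w=s/2$ and $b=2as/\sqrt3$. This $\theta$ lies in $\mathcal D_{a,1}$. For $y=(e_1+\sqrt3e_2)/2$,
$$y^\top J(\theta)y=1+\big(\tfrac34-2a^2\big)s^2+O(s^4),$$
which exceeds one for small $s$.

*Part 2.* The logistic density $g/2$ is a mixture of centered normal densities [1]. So is its convolution with $N(0,b^2)$, and $\nu_0/2$ is the value of that convolution at $b\tau\ge as^2$. By (2.1), $\nu_0\le a_0/(as^2)$. Substitute this into (5.5).

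*Part 3.* By Lemma 5, $s^2\nu_0\le2\mu+o(1)$ on $\mathcal F$, with equality on $\mathcal A$. On $\mathcal A$ the quantity $\tau$ is bounded, so $w\sim s$. The two sides of (5.5) now give the claim. ∎

### 5.4. Concentration of $T_n$

Let $T^{(i)}$ be the supremum $T_n$ computed without observation $i$. Then $0\le T_n-T^{(i)}\le1$. Adding the $n$ leave-one-out sums shows that $\sum_iT^{(i)}\ge(n-1)T_n$, that is, $\sum_i(T_n-T^{(i)})\le T_n$. These two properties say that $T_n$ is self-bounding. By the Efron-Stein inequality and the inequality of Boucheron, Lugosi and Massart [4], such a variable satisfies
$$\operatorname{Var}T_n\le\mathbb ET_n,\qquad\mathbb P(T_n\ge\mathbb ET_n+z)\le\exp\Big(-\frac{z^2}{2\mathbb ET_n+2z/3}\Big).\tag{5.6}$$
For fixed $x>0$ and $k\to\infty$, these bounds give respectively
$$\mathbb P(T_n\le xk)\to1\quad\Longrightarrow\quad\limsup t_n\le x,\tag{5.7}$$
$$\mathbb P(T_n\ge xk)\ge e^{-o(k)}\quad\Longrightarrow\quad\liminf t_n\ge x.\tag{5.8}$$

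*Proof of Lemma 1.* Taking expectations in $\sum_iT^{(i)}\ge(n-1)T_n$ proves monotonicity.

Suppose $\limsup t_n<x<1$. By (5.6), $T_n\le xk$ with high probability. For $\theta\in\mathcal F$ and a unit vector $y$, Minkowski's inequality then gives
$$\big(y^\top J_n(\theta)y\big)^{1/2}\le\sqrt x+\Big(\frac1n\sum_ig(h_i)\langle y,\xi_i\rangle^2\Big)^{1/2}.$$
The weights lie in $[0,1]$ and add up to at most $K:=\lceil k\rceil$. So the last sum is at most $\max_{|S|=K}\sum_{i\in S}\langle y,\xi_i\rangle^2$. Apply (2.2) with a union bound over the at most $(en/K)^K$ sets $S$. With high probability, uniformly in $y$, this maximum is at most
$$\big(\sqrt d+\sqrt K+2\sqrt{K\log(en/K)}\big)^2=o(n).$$
Thus $L_n\le x+o(1)$.

Suppose instead that $\liminf t_n>x>1$. By (5.6), $T_n\ge xk$ with high probability. Let $y=\theta^*/s$. The number of $i$ with $\langle y,\xi_i\rangle<-\sqrt s$ has mean at most $ne^{-s/2}=o(k)$. Discarding these observations from $y^\top J_ny$, we find that with high probability
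$$L_n\ge(s-\sqrt s)^2\,(T_n-o(k))/n\ge x-o(1).\qquad∎$$

### 5.5. Upper bounds on $T_n$

*Proof of Lemma 2.* By (5.7), it suffices to find $x<1$ such that $T_n\le xk$ with high probability.

**The case $\beta<1$.** Here $u\to\infty$, and so $k_*\to\infty$ forces $d\to\infty$. Let $y=(1+\epsilon/2)x_\beta$ and $K=\lceil yd/u^2\rceil$. Then $K/k$ tends to a limit below one.

Suppose some $\theta\in\mathcal F$ has $h_i\le s$ for all $i$ in a set $S$ of size $K$. Summing over $S$ and using Cauchy-Schwarz,
$$\frac1K\Big\|\sum_{i\in S}\xi_i\Big\|^2\ge K\Big(\frac{as^2-s}{rs}\Big)^2=(y+o(1))\,d.$$
For fixed $S$ the left side is $\chi^2_d$. Also $\log\binom nK\le(2+o(1))K\log s=(\beta y+o(1))d/2$. By the Chernoff bound, such a set exists with probability at most
$$\exp\Big\{-\frac d2\big(y-1-\log y-\beta y-o(1)\big)\Big\},$$
which vanishes because $y>x_\beta$. When no such set exists, $T_n\le K+4ne^{-2s}=K+o(k)$.

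**The case $\beta>1$.** We compare the supremum with an integral by averaging over small balls, a device familiar from PAC-Bayesian bounds [5].

Since $n\le Cms^2\log s$, with high probability $\max_i\|\xi_i\|^2\le Cm\log s$. We work on this event. Let $\Delta$ be uniform on the ball $B$ of radius $\eta$ in $\theta^{*\perp}$. Given the data, $\langle\Delta,X_i\rangle$ has mean zero and variance at most $\eta^2\|\xi_i\|^2/m=o(1)$. Jensen's inequality and $(\log g)''\ge-2$ give
$$\mathbb E_\Delta F(\theta+\Delta)\ge(1-o(1))F(\theta)\qquad\text{for all }\theta.$$

Let $\mathcal U\subset\mathcal F$ be a set on which $\|v\|\le\rho$, and let $\lambda>0$. By Jensen's inequality again,
$$\exp\Big\{(1-o(1))\lambda\sup_{\mathcal U}F\Big\}\le\frac1{\operatorname{vol}B}\int_{\mathcal U+B}e^{\lambda F(\theta)}\,d\theta.$$
Apply Markov's inequality to the right side. Outside an event of probability $e^{-z}$,
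$$(1-o(1))\lambda\sup_{\mathcal U}F\le m\log(1+\rho/\eta)+n\sup_{\mathcal U+B}\mathbb E\big(e^{\lambda g(h)}-1\big)+z.\tag{5.9}$$
The $o(1)$ does not depend on $\mathcal U$, $\lambda$ or $z$.

First let $\mathcal U$ be the part of $\mathcal F$ where $\|v\|\le s^2e^{j_0}$, with $j_0=\lceil\sqrt{\log s}\,\rceil$, and take $z=\sqrt k$. The first term on the right of (5.9) is
$$(2+o(1))\,m\log s=(1+o(1))\frac{kI(\mu)}{1+\epsilon}.$$

- If $\mu_0>0$, let $\lambda>0$ attain $I(\mu_0)$. By Lemma 5, the second term is at most $k(\mu_0\Psi(\lambda)+o(1))=k(\lambda-I(\mu_0)+o(1))$. Hence
$$\sup_{\mathcal U}F/k\le1-\frac{\epsilon I(\mu_0)}{(1+\epsilon)\lambda}+o(1).$$
- If $\mu_0=0$, let $\lambda=\log(1/\mu)\sim I(\mu)$. Since $e^{\lambda g}-1\le g/\mu$, Lemma 5 bounds the second term by $(2+o(1))k$. Hence $\sup_{\mathcal U}F/k\le1/(1+\epsilon)+o(1)$.

If $\mu_0=0$, then $r=o(s)$ and $\mathcal U=\mathcal F$, so we are done. If $\mu_0>0$, then $k\asymp m\log s$. Cover the rest of $\mathcal F$ by the sets $\mathcal U_j$ where $s^2e^j\le\|v\|\le s^2e^{j+1}$, for $j\ge j_0$. On $\mathcal U_j+B$ the density of $h$ is at most $s^{-2}e^{-j}$. Taking $\lambda=z=j$, the second term of (5.9) is therefore at most $2k$. Outside an event of probability $\sum_{j\ge j_0}e^{-j}=o(1)$, we obtain for all $j\ge j_0$
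$$(1-o(1))\sup_{\mathcal U_j}F\le m+1+\frac{3m\log s+2k}{j_0}=o(k).\qquad∎$$

### 5.6. Lower bounds on $T_n$

We use the second moment method. For $\mu_0>0$, the result is an analog for slabs in $\mathbb R^d$ of the Erdős-Rényi law for scan statistics [9]. For $\beta<1$, we plant a spike on a subset of the observations and truncate the likelihood ratio, in the spirit of lower bounds for sparse spiked matrix models [3, 14].

*Proof of Lemma 3.* In each of three cases we construct a variable $W\ge0$ and a constant $x>1$ such that
$$\mathbb EW\to1,\qquad\mathbb EW^2\le e^{o(k)},\qquad W>0\ \Longrightarrow\ T_n\ge xk.$$
Then $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\ge e^{-o(k)}$, and (5.8) completes the proof.

For independent uniform $K$-subsets $S,S'$ of $\{1,\dots,n\}$, we have $\mathbb P(|S\cap S'|=j)\le\binom Kj(K/n)^j$. So for any $\kappa\ge0$,
$$\mathbb E\,\kappa^{|S\cap S'|}\le(1+\kappa K/n)^K.\tag{5.10}$$

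**The case $\beta>1$, $\mu_0>0$.** The maximizer $\lambda_0$ in $I(\mu_0)$ satisfies $\mu_0\Psi'(\lambda_0)=1$. Take $\lambda$ slightly above $\lambda_0$, and put $y=\mu_0\Psi'(\lambda)$. By continuity, we can choose $\lambda$ and $\delta>0$ so that
$$x:=y-\delta>1\qquad\text{and}\qquad I':=\lambda(y+\delta)-\mu_0\Psi(\lambda)<\frac{I(\mu_0)}{1-\epsilon}.$$
With $f=e^{\lambda g}-1$, define
$$W_\theta:=\frac{e^{\lambda F(\theta)}}{(1+\mathbb Ef(h))^n}\,\mathbb I\{|F(\theta)-yk|\le\delta k\}.$$
Let $W$ be the average of $W_\theta$ over $\mathcal A$. Clearly $W>0$ implies $T_n\ge xk$.

The fraction is the density of a product measure. Under that measure, $F(\theta)$ is a sum of independent $[0,1]$-valued variables, and its mean is $(y+o(1))k$ by Lemma 5. Chebyshev's inequality gives $\mathbb EW_\theta\to1$ uniformly on $\mathcal A$. Lemma 5 also shows that, for some fixed $\gamma>0$,
$$W_\theta\le e^{(I'+o(1))k}\le s^{(2-2\gamma)m}.$$

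Now $\mathbb EW^2$ is the average of $\mathbb EW_\theta W_{\theta'}$ over pairs. By (5.3), the pairs within distance $s^\gamma$ contribute at most
$$\eta^{-1}(s^\gamma/R)^m\,s^{(2-2\gamma)m}=s^{-(\gamma-o(1))m}\to0.$$
For any other pair, Lemma 6 with $H=2\log s$ gives
$$\mathbb Ef(h)f(h')\le CHs^{-\gamma}\,\mathbb Ef(h)+Ce^{-2H}=o(s^{-2}).$$
Dropping the indicators, we get $\mathbb EW_\theta W_{\theta'}\le(1+\mathbb Ef(h)f(h'))^n=e^{o(k)}$.

**The case $\beta>1$, $\mu_0=0$.** Here $u\to\infty$, and $k_*/m\to\beta$ by (3.1). Fix $\gamma\in(0,\epsilon)$ with $(1-\gamma)\beta>1$, and let $K=\lceil(1-\gamma)k_*\rceil$. Eventually $K\ge m$. Fix $H>0$ so small that $g(H)(1-\gamma)>1-\epsilon$.

Let $N_\theta$ count the $i$ with $|h_i|\le H$, and let $q_\theta=\mathbb P(|h|\le H)$. By Lemma 5, $q_\theta\sim2H\mu/s^2$ on $\mathcal A$. Let $W$ be the average over $\mathcal A$ of
$$W_\theta:=\binom{N_\theta}K\Big/\Big[\binom nKq_\theta^K\Big].$$
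Then $\mathbb EW=1$. If $W>0$, then $T_n\ge g(H)K$, and $g(H)K/k$ tends to a limit above one.

Write $\binom{N_\theta}K$ as a sum of indicators over $K$-subsets. This shows that $\mathbb EW_\theta W_{\theta'}=\mathbb E\kappa^{|S\cap S'|}$, where $\kappa=\mathbb P(|h|\le H,|h'|\le H)/(q_\theta q_{\theta'})$. For a pair at distance $\rho$, Lemma 6 and (5.10) give
$$\mathbb EW_\theta W_{\theta'}\le\Big(1+\frac C{\mu\max\{1,\rho\}}\Big)^K.$$
The pairs with $\rho>u/\mu$ contribute at most $(1+C/u)^K=e^{o(k)}$.

Split the remaining pairs into $O(\log s)$ classes, according to $2^j\le\max\{1,\rho\}<2^{j+1}$ with $1\le2^j\le u/\mu$. By (5.3), class $j$ contributes at most
$$\eta^{-1}\Big(\frac{2^{j+1}}R\Big)^m\Big(\frac{2u}{\mu2^j}\Big)^K\le\eta^{-1}\Big(\frac2R\Big)^m\Big(\frac{2u}\mu\Big)^K=s^{-(2\gamma-o(1))m}.$$
The inequality uses $K\ge m$, and the last step uses $K\log(2u/\mu)\sim2(1-\gamma)m\log s$. The sum over all classes tends to zero.

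**The case $\beta<1$.** If $\beta=0$, set $y=1$ and $y'=1-\epsilon/2$. If $\beta>0$, choose $y>1$ slightly below $x_\beta$, and then $y'$ slightly below $y$, so that
$$(1-\epsilon)x_\beta<y'<y\qquad\text{and}\qquad y-1-\log y<\beta y'.$$
Let $K=\lceil y'd/u^2\rceil$. Then $K\to\infty$, $K/m\to0$, and $K/k$ tends to a limit above one.

Write $\xi_i=(\zeta_i,G_i)$, where $\zeta_i$ is the coordinate along $\theta^*$ and $G_i\in\mathbb R^m$. For a $K$-subset $S$, let $G_S$ be the $K\times m$ matrix with rows $G_i$, $i\in S$. Put $\Sigma=I_K+(y-1)\mathbf 1\mathbf 1^\top/K$ and $\delta=(K/m)^{1/4}$, and define the event
$$E_S:=\big\{(1-\delta)\Sigma\preceq G_SG_S^\top/m\preceq(1+\delta)\Sigma,\ \ \|\zeta_S\|\le2\sqrt K\big\}.$$

The point $\theta=a\theta^*+v$ has $h_i=0$ for all $i\in S$ exactly when $G_Sv=-as(s\mathbf 1+\zeta_S)$. On $E_S$, the solution of least norm satisfies
$$\|v\|\le\frac{as\,\|\Sigma^{-1/2}(s\mathbf 1+\zeta_S)\|}{\sqrt{(1-\delta)m}}\le\frac{as\,(s\sqrt{K/y}+2\sqrt K)}{\sqrt{(1-\delta)m}}\sim rs\sqrt{y'/y}.$$
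Since $y'<y$ and $r\to\infty$, this $\theta$ lies in $\mathcal F$. So $E_S$ implies $T_n\ge K$.

Let $\mathbb Q_S$ be the law under which the columns of $G_S$ are independent $N(0,\Sigma)$, with everything else unchanged. Let $W$ be the average over $S$ of
$$W_S:=\frac{d\mathbb Q_S}{d\mathbb P}\,\mathbb I\{E_S\}.$$
By (2.2) and the law of large numbers, $\mathbb EW=\mathbb Q_S(E_S)\to1$.

Suppose $V=S\cap S'$ has $j\ge1$ elements. Put $y_j=1+(y-1)j/K$ and $U=\|\sum_{i\in V}G_i\|^2/j$. Given $G_V$, the likelihood ratios for $S$ and $S'$ are independent. Each has conditional mean equal to the likelihood ratio of $G_V$, namely
$$\mathcal L_V=y_j^{-m/2}\exp\{(1-1/y_j)\,U/2\}.$$
On $E_S$ we have $U\le(1+\delta)my_j$. Since $\mathbb E\mathcal L_V=1$,
$$\mathbb EW_SW_{S'}\le\mathbb E\big[\mathcal L_V^2\,\mathbb I\{U\le(1+\delta)my_j\}\big]\le\exp\Big\{\frac m2\big[(1+\delta)(y_j-1)-\log y_j\big]\Big\}.$$
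Concavity of the logarithm gives $\log y_j\ge(j/K)\log y$. Hence $\mathbb EW_SW_{S'}\le\kappa^j$, where
$$\log\kappa:=\frac m{2K}\big[(1+\delta)(y-1)-\log y\big].$$
This bound also holds for $j=0$, by independence.

If $\beta=0$, then $\kappa=1$. If $\beta>0$, then
$$\frac{\log\kappa}{2\log s}\to\frac{y-1-\log y}{\beta y'}<1.$$
In both cases $\kappa K/n\to0$, and (5.10) gives $\mathbb EW^2\le e^{o(k)}$. ∎

### 5.7. Stability of the iterates in $\mathcal D_{a,r}$

*Proof of Theorem 3.* Since $n/d\to\infty$, (2.2) gives $\|\frac1n\sum_i\xi_i\xi_i^\top\|\le4$ with high probability. On this event, Cauchy-Schwarz shows that for every $\theta$,
$$\Big\|M_n(\theta)-\theta^*\cdot\frac1n\sum_i\tanh h_i\Big\|\le2.$$

The expected largest gap between empirical and true probabilities of affine half-spaces is at most $C\sqrt{d/n}$ [15, Theorem 8.3.23]. Also $\tanh h=\frac12\int\operatorname{sign}(h-x)g(x)\,dx$. It follows that $\frac1n\sum_i\tanh h_i-\mathbb E\tanh h\to0$ in probability, uniformly in $\theta$.

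On $\mathcal H_a$ the density of $h$ is at most $1/(as)$, so $\mathbb E\tanh h=\mathbb E\operatorname{sign}h+O(1/s)$. With high probability, uniformly on $\mathcal H_a$, we conclude that
$$M_n(\theta)=\big(2\Phi(\tau)-1\big)\theta^*+o(s),\qquad\tau=\langle\theta,\theta^*\rangle/\|\theta\|.$$
The same argument gives this expansion for $M$ whenever $s\to\infty$. The infimum of $\tau$ over $\mathcal D_{a,r}$ is $u$, and $2\Phi(u_a)-1=a$. Moreover $\|M_n(\theta)\|\le s+2\le rs$. This proves both claims about stability.

In the stable case, Theorem 2 and Banach's theorem give a unique fixed point $\hat\theta\in\mathcal D_{a,r}$ and the stated rate of convergence. They also give $\|\hat\theta-\theta^*\|\le\|M_n(\theta^*)-\theta^*\|/\delta$. The vector $M_n(\theta^*)-\theta^*$ is an average of centered iid terms. At $\theta=\theta^*$ we have $\mathbb E(1-\tanh h)^2\le2\mathbb Ee^{-h}=2e^{-s^2/2}$, so
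$$\mathbb E\|M_n(\theta^*)-\theta^*\|^2\le\frac{2d+4s^2e^{-s^2/2}}n=O(d/n).$$

Finally, $\ell_n(\theta)$ differs from $|\langle\theta,\theta^*\rangle|-\|\theta\|^2/2$ by at most $2\|\theta\|+1$. A maximizer $\theta$ therefore exists, and we may choose its sign so that $\langle\theta,\theta^*\rangle\ge0$. Comparing it with $\theta^*$ gives
$$\tfrac12\|\theta-\theta^*\|^2\le2\|\theta\|+2s+2.$$
Thus $\|\theta-\theta^*\|=O(\sqrt s)$, which places $\theta$ in $\mathcal D_{a,r}$. Being a fixed point of $M_n$, it equals $\hat\theta$. ∎
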